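# Approximating the Optimal Cost of Affine Monotonic Models: A Factor Equal to the Period, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state affine monotonic dynamic programming models with nonnegative data, which include risk-sensitive problems with exponential cost. Policies are nonrandomized and Markov. We assume that a contractive policy exists and that a compactness condition holds. The optimal cost function may then violate Bellman's equation, and we ask how closely it can be approximated. The answer is governed by the period $d$ of the model, which is at most the number of states $n$. Some solution of Bellman's equation is within a factor $d$ of the optimal cost. For finite control sets and rational data, this solution can be found in polynomial time, together with a stationary policy that is within a factor $d$ of optimal at every state. For each $d\ge2$, no smaller factor can be guaranteed by solutions of Bellman's equation, by a single policy at all states, or, unless P = NP, by a polynomial algorithm at one given state. In terms of $n$, the factor $n^{1-\epsilon}$ is NP-hard to attain, and the exponential time hypothesis excludes every factor $o(n)$ in polynomial time.

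## I. Introduction

We consider the affine monotonic model of infinite horizon dynamic programming (DP for short), analyzed by Bertsekas [1] within the semicontractive framework of [2]. Each stationary policy acts on cost vectors through an affine mapping with nonnegative coefficients. The policy is called *contractive* if the matrix of that mapping has spectral radius less than 1.

When the noncontractive policies accumulate infinite cost, the optimal cost function $J^*$ is the only nonnegative real-valued solution of Bellman's equation $J=TJ$ [1]. This extends results of Denardo and Rothblum [3] and Patek [4] on exponential cost. It also parallels the theory of stochastic shortest path (SSP) problems of Bertsekas and Tsitsiklis [5].

Without the infinite cost condition, $J^*$ need not solve Bellman's equation. This was shown for SSP by Bertsekas and Yu [6], and for exponential cost in [1]. Both papers then turn to $\hat J$, the optimal cost over the contractive policies. This vector is the largest real-valued solution of Bellman's equation, and it can be computed by value iteration or linear programming. However, $\hat J$ may exceed $J^*$ by an arbitrary factor, even with two states.

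In this paper we determine how much closer to $J^*$ one can get. The relevant parameter is the *period* $d$ of the model. It is the largest period of an irreducible block with spectral radius 1 in the matrix of a stationary policy.

Under the two standing assumptions of [1], recalled in Section II, we construct a solution $J^\circ$ of Bellman's equation with
$$J^\circ\le J^*\le d\,J^\circ .$$
It follows that $TJ^*\le dJ^*$ and $J^*\le d\,TJ^*$. For finite control sets and rational data, one linear program yields a stationary policy $\mu$ with $J_\mu\le dJ^*$.

Our main results are the corresponding lower bounds. They concern the nonrandomized Markov policies of [1], and they hold for exponential cost problems with finite control sets. Let $d\ge2$ and $0<\epsilon<1$.

1. There are models of period $d$ where no solution of Bellman's equation is within a factor $d-\epsilon$ of $J^*$. The constant in $TJ^*\le dJ^*$ is best possible. The constant in $J^*\le d\,TJ^*$ is best possible up to a factor 2.
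2. There are models of period $d$ where no policy, stationary or not, is within a factor $d-\epsilon$ of optimal at all states.
3. For each fixed $d$, it is NP-hard to approximate one component of $J^*$ within a factor $d-\epsilon$.
4. With $n$ states and unrestricted period, the factor $n^{1-\epsilon}$ is NP-hard to attain. Under the exponential time hypothesis, no polynomial algorithm attains a factor $o(n)$.

The upper bound uses Abel averaging. For finite control sets, the existence of an Abel-optimal stationary policy follows the argument of Blackwell [7]. Related discounted and averaged criteria for general nonnegative matrices were treated by Rothblum [8], [9] and Sladký [10]. What we add is the comparison with the unaveraged cost $J^*$, in the generality of [1].

Regarding lower bounds, Markov decision problems with the standard criteria are solvable in polynomial time [11]. Hardness is known when constraints are imposed on nonrandomized stationary policies [12], and when temporal specifications are imposed on the sequence of state distributions [13]. The present problem has a single cost function and no constraints.

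Our constructions use the fact that trajectories that meet cannot be told apart by a Markov policy. The same restriction underlies confluent flows [14]. The gadget of Section V borrows the idea of choosing a path that blocks other paths from the disjoint path reductions of [15], [16]. We are not aware of earlier approximation guarantees or inapproximability results for $J^*$.

Section II formulates the problem, and Section III proves the upper bound. Section IV proves items 1 and 2, and Section V proves items 3 and 4.

Vector inequalities, limits, and infima are componentwise. We write $e$ for the vector of ones, $e_i'$ for the $i$th unit row vector, and $\Re^n_+$ for the nonnegative orthant. We use the convention $0\cdot\infty=0$.

## II. Problem Formulation

There are states $i=1,\dots,n$, control sets $U(i)$, scalars $b(i,u)\ge0$ and $A_{ij}(u)\ge0$, and a vector $\bar J\in\Re^n_+$. A *stationary policy* $\mu$ selects a control $\mu(i)\in U(i)$ at each state. It thereby defines a vector $b_\mu$ and a matrix $A_\mu$. We set
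$$T_\mu J=b_\mu+A_\mu J,\qquad TJ=\inf_\mu T_\mu J .$$
A *policy* is a sequence $\pi=\{\mu_0,\mu_1,\dots\}$ of such selections. Its cost and the optimal cost are
$$J_\pi=\limsup_{N\to\infty}T_{\mu_0}\cdots T_{\mu_{N-1}}\bar J,\qquad J^*=\inf_\pi J_\pi .$$

It is useful to read the cost forward in time. Given an initial state $i$, define row vectors by $x_0=e_i'$ and $x_{N+1}=x_NA_{\mu_N}$. We call $x_N(j)$ the *mass* at state $j$ at time $N$. Then
$$J_\pi(i)=\limsup_{N\to\infty}\Big[x_N\bar J+\sum_{l<N}x_lb_{\mu_l}\Big].\tag{1}$$

### A. Assumptions and the Period

The following two assumptions of [1] are in effect throughout.

**Assumption 1.** Some stationary policy is contractive.

**Assumption 2.** The controls lie in a metric space, and $b(i,\cdot)$ and $A_{ij}(\cdot)$ are continuous on $U(i)$. For all $i$, $J\in\Re^n_+$, and real $\lambda$, the set $\{u\in U(i)\mid b(i,u)+\sum_jA_{ij}(u)J(j)\le\lambda\}$ is compact.

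We call a model *finite* if all its control sets are finite. Assumption 2 is then automatic. We call a finite model *rational* if $A$, $b$, and $\bar J$ are rational and are given in binary. From [1] we need only the following result (Prop. 1 there).

> Under Assumptions 1 and 2, the infimum defining $TJ$ is attained for each $J\in\Re^n_+$, and the iterates $T^N0$ increase to a fixed point of $T$ in $\Re^n_+$.

A *class* of a nonnegative matrix is a strongly connected component of its graph. A class is *critical* if its diagonal block has spectral radius 1. Its period is the greatest common divisor of the lengths of its cycles.

The *period $d$ of the model* is the largest period of a critical class of any of the matrices $A_\mu$. We set $d=1$ if there is no critical class. Clearly $d\le n$.

An algorithm *approximates the optimal cost within a factor $r$* if, given a rational model and a state $i$, it returns a number $a$ with $a\le J^*(i)\le ra$. The familiar solutions of Bellman's equation attain no bounded factor.

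**Example 1 (The Familiar Solutions).** At state 1 we may either stay or move to state 2, with weight 1 and $b=0$ in both cases. State 2 has one control, with $b=K>1$ and a zero row of $A$. Let $\bar J=(1,1/K)$. Then $d=1$ and $J^*(1)=1$. The first components of $\hat J$, of $\lim_NT^N0$, and of $\lim_NT^N\bar J$ are $K$, $0$, and $1/K$, respectively.

### B. Exponential Cost Problems

An exponential cost SSP problem has a termination state $t$, transition probabilities $p_{ij}(u)$, and real stage costs $g(i,u,j)$. It is the model with
$$A_{ij}(u)=p_{ij}(u)e^{g(i,u,j)},\qquad b(i,u)=p_{it}(u)e^{g(i,u,t)},\qquad \bar J=e .$$

Suppose that a finite model has $\bar J>0$ and $b(i,u)+\sum_jA_{ij}(u)>0$ for all $(i,u)$. Replace $A_{ij}(u)$ by $A_{ij}(u)\bar J(j)/\bar J(i)$, replace $b(i,u)$ by $b(i,u)/\bar J(i)$, and replace $\bar J$ by $e$. This divides the $i$th component of each $J_\pi$, of $TJ^*$, and of each solution of Bellman's equation by $\bar J(i)$. It preserves the contractive policies and the period.

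In the new model let $h(i,u)=b(i,u)+\sum_jA_{ij}(u)$. The choices $p_{ij}=A_{ij}/h$, $p_{it}=b/h$, and $g=\log h$ exhibit it as an exponential cost problem. All models in Sections IV and V meet these conditions, so the lower bounds proved there hold for exponential cost problems.

## III. Approximation Within a Factor Equal to the Period

For $0<\alpha<1$, the Abel average of the finite horizon costs of $\pi$ is
$$M_{\pi,\alpha}=(1-\alpha)\sum_{N\ge0}\alpha^N\,T_{\mu_0}\cdots T_{\mu_{N-1}}\bar J .$$
Rearranging nonnegative terms gives
$$M_{\pi,\alpha}=\sum_{N\ge0}\alpha^NA_{\mu_0}\cdots A_{\mu_{N-1}}\big[(1-\alpha)\bar J+\alpha b_{\mu_N}\big].\tag{2}$$
The weight of any finite set of horizons vanishes as $\alpha\uparrow1$, so
$$\limsup_{\alpha\uparrow1}M_{\pi,\alpha}\le J_\pi.\tag{3}$$
For stationary policies, there is a converse up to the factor $d$.

**Proposition 1 (Averages of Stationary Policies).** *For each stationary $\mu$, the limit $M_\mu=\lim_{\alpha\uparrow1}M_{\mu,\alpha}$ exists in $[0,\infty]^n$, and $M_\mu\le J_\mu\le d\,M_\mu$.*

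*Proof.* Fix $i$. We have $(T_\mu^N\bar J)(i)=e_i'B^Nf$, where
$$B=\begin{pmatrix}A_\mu&b_\mu\\0&1\end{pmatrix},\qquad f=\begin{pmatrix}\bar J\\1\end{pmatrix}.$$
The added state is a critical class of period 1. Delete all states that lie on no path from $i$ to the support of $f$. This removes whole classes and does not change the sequence. If no state remains, the sequence is zero and there is nothing to prove.

If a remaining class has spectral radius greater than 1, then $M_{\mu,\alpha}(i)=\infty$ for $\alpha$ near 1, and the claim follows from (3).

Otherwise, group the paths by the sequence of classes $C_1,\dots,C_r$ that they visit. In block notation, $\sum_N\alpha^Ne_i'B^Nf$ is then a finite sum of terms
$$\alpha^{r-1}e_i'(I-\alpha B_{11})^{-1}B_{12}(I-\alpha B_{22})^{-1}\cdots B_{r-1,r}(I-\alpha B_{rr})^{-1}f_r .\tag{4}$$
Each inverse has positive entries for $0<\alpha<1$. The inverse for a noncritical class has no pole in the closed unit disc.

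For a critical class of period $p$, the Perron–Frobenius theorem gives two facts. The poles of the inverse in the closed unit disc are simple and lie at $p$th roots of unity. Moreover, $1-\alpha$ times the inverse tends to a positive matrix as $\alpha\uparrow1$.

Hence, if a nonzero term (4) involves two critical classes, then $M_{\mu,\alpha}(i)\to\infty$, and the claim again follows from (3).

In the remaining case, the coefficient sequence of each term (4) is a $p$-periodic sequence, with $p\le d$, plus a sequence that tends to zero. The periodic part is nonnegative because the coefficients are. Its maximum is therefore at most $d$ times its mean. The sum of these means is $M_\mu(i)$, and the sum of the maxima is at least $J_\mu(i)$. Together with (3), this proves the claim. ∎

### A. The $\alpha$-Averaged Problem

Consider the affine monotonic model whose policy mappings are $J\mapsto(1-\alpha)\bar J+\alpha T_\mu J$. It satisfies Assumptions 1 and 2. Hence its value iterates from 0 increase to some $V_\alpha\in\Re^n_+$ with
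$$V_\alpha=(1-\alpha)\bar J+\alpha TV_\alpha.\tag{5}$$
Let $\mu^\alpha$ attain the minimum in $TV_\alpha$.

The partial sums of (2) dominate the value iterates from 0. For $\pi=\mu^\alpha$ they are also bounded by $V_\alpha$, which is a nonnegative fixed point of that policy's mapping. Thus
$$V_\alpha=M_{\mu^\alpha,\alpha}=\min_\pi M_{\pi,\alpha}.\tag{6}$$

We define $J^\circ=\inf_\mu M_\mu$. This vector is real-valued by Assumption 1.

**Proposition 2 (Approximate Bellman Equation and Approximate Optimality).** *Let Assumptions 1 and 2 hold.*

*(a) We have $J^\circ=\lim_{\alpha\uparrow1}V_\alpha$, $\;J^\circ=TJ^\circ$, and $J^\circ\le J^*\le dJ^\circ$.*

*(b) For each $\epsilon>0$, some stationary policy satisfies $J_\mu\le d(J^\circ+\epsilon e)$. In a finite model this holds with $\epsilon=0$.*

*(c) We have $TJ^*\le dJ^*$ and $J^*\le d\,TJ^*$. In particular, $J^*$ solves Bellman's equation if $d=1$.*

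*Proof.* We prove (a) and (b) together, in three stages.

First suppose that the model is finite. By (6) and Prop. 1,
$$V_\alpha=\min_\mu M_{\mu,\alpha}\to J^\circ,$$
and (5) gives $J^\circ=TJ^\circ$. Some $\mu$ equals $\mu^\alpha$ along a sequence $\alpha\uparrow1$. For this policy $M_\mu=J^\circ$, so $J_\mu\le dJ^\circ$.

Next consider a general model, and fix a contractive policy $\nu$. Let $F$ range over the finite submodels that contain the controls of $\nu$. Denote their associated quantities by $T_F$ and $J^\circ_F$. The vectors $J^\circ_F$ decrease as $F$ grows, and their infimum is $J^\circ$. Hence for each $\epsilon>0$ we have $J^\circ_F\le J^\circ+\epsilon e$ for some $F$, and for all larger $F$. Since each submodel has period at most $d$, this proves (b) and $J^*\le dJ^\circ$.

From $J^\circ_F=T_FJ^\circ_F\ge TJ^\circ$ we obtain $J^\circ\ge TJ^\circ$. Conversely, given any $\mu$, we may enlarge $F$ to contain its controls. Then
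$$J^\circ\le J^\circ_F\le T_\mu J^\circ_F\le T_\mu(J^\circ+\epsilon e).$$
Letting $\epsilon\downarrow0$ and minimizing over $\mu$, we conclude that $J^\circ=TJ^\circ$.

By (3) and (6), $\limsup_{\alpha\uparrow1} V_\alpha$ is at most $J^\circ$ and at most $J^*$. It thus remains to show that $J^\circ(i)\le\liminf_{\alpha\uparrow1} V_\alpha(i)$ for each $i$. Let $\alpha_m\uparrow1$ attain this limit inferior, write $\mu^m=\mu^{\alpha_m}$, and set
$$y_m=\sum_{N\ge0}\alpha_m^N\,e_i'A_{\mu^m}^N,\qquad q_m=(1-\alpha_m)y_m .$$
These row vectors may have infinite entries. They satisfy
$$y_m=e_i'+\alpha_my_mA_{\mu^m},\qquad V_{\alpha_m}(i)=q_m\bar J+\alpha_my_mb_{\mu^m}.\tag{7}$$
Pass to a subsequence along which $q_m\to q\in[0,\infty]^n$. By (7), $q\bar J<\infty$ and $q_mb_{\mu^m}\to0$.

If $q(j)>0$, it follows that $b(j,\mu^m(j))\to0$. By Assumption 2 with $J=0$, we may then assume that $\mu^m(j)$ converges to a control $\bar\mu(j)$. If $q(j)=0$, put $\bar\mu(j)=\nu(j)$. Continuity and the first equation of (7) give
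$$qb_{\bar\mu}=0,\qquad qA_{\bar\mu}\le q .$$
Consequently $q\,T_{\bar\mu}^N\bar J\le q\bar J<\infty$ for all $N\ge0$. This has two consequences. Both $\bar J$ and $J^\circ$ vanish on the set $H=\{j\mid q(j)=\infty\}$. Also, by averaging, $qJ^\circ\le qM_{\bar\mu}\le q\bar J$.

For large $m$, all infinite entries of $y_m$ lie in $H$, so $y_mJ^\circ<\infty$. Multiply the inequality $J^\circ\le b_{\mu^m}+A_{\mu^m}J^\circ$ on the left by $\alpha_my_m$ and use (7). This yields
$$J^\circ(i)\le q_mJ^\circ+\alpha_my_mb_{\mu^m}=V_{\alpha_m}(i)+\sum_{j\notin H}q_m(j)\big(J^\circ(j)-\bar J(j)\big).$$
The last sum converges to $qJ^\circ-q\bar J\le0$. This completes the proof of (a).

(c) Since $b\ge0$, we have $T(dJ^\circ)\le d\,TJ^\circ=dJ^\circ$. Therefore $TJ^*\le dJ^\circ\le dJ^*$. Likewise, $J^*\le dJ^\circ=d\,TJ^\circ\le d\,TJ^*$. ∎

### B. Computational Methods

**Proposition 3 (A Polynomial Algorithm).** *For a rational model satisfying Assumption 1, the vector $J^\circ$ and a stationary policy with $J_\mu\le dJ^\circ\le dJ^*$ can be computed in polynomial time. The value of $d$ need not be known.*

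*Proof.* Fix $\mu$ and $i$, and let $B$ and $f$ be as in the proof of Prop. 1, after the deletion of states. Let $\rho(B)$ be the spectral radius of $B$. Then $M_{\mu,\alpha}(i)$ equals $(1-\alpha)e_i'(I-\alpha B)^{-1}f$ if $\alpha\rho(B)<1$, and is infinite otherwise.

By Cramer's rule, the finiteness of these functions and the order of any two of them can change only at roots of certain nonzero integer polynomials in $1-\alpha$. Their degrees and coefficient lengths are bounded by a polynomial in the input length, uniformly in $\mu$ and $i$. Cauchy's root bound thus provides a polynomially bounded integer $s$ such that there is no such root with $0<1-\alpha\le2^{-s}$.

Take $\alpha=1-2^{-s}$. Then $\mu^\alpha$ attains the minimum in (6) for all parameter values in $[\alpha,1)$, so $M_{\mu^\alpha}=J^\circ$. By Prop. 1, this policy has the required cost. Each $J^\circ(i)$ is the limit at 1 of an explicit rational function, which can be computed in polynomial time once $\mu^\alpha$ is known.

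To find $\mu^\alpha$, it suffices to compute $V_\alpha$. The support of each value iterate from 0 is determined by the support of the preceding one, and these supports increase. Hence the set $Z=\{i\mid V_\alpha(i)=0\}$ is found in $n$ Boolean steps.

We claim that $V_\alpha$ is the unique solution of the linear program
$$\text{maximize }\sum_iJ(i)\quad\text{subject to}\quad 0\le J\le(1-\alpha)\bar J+\alpha TJ,\quad J=0\text{ on }Z .$$
It is feasible by (5). Any feasible $J$ satisfies $J\le CV_\alpha$ for some scalar $C$. Iterating the constraints of $\mu^\alpha$ gives
$$J\le V_\alpha+C(\alpha A_{\mu^\alpha})^NV_\alpha .$$
The last term is $C$ times a tail of the convergent series (2), so it tends to zero. Thus $J\le V_\alpha$. ∎

## IV. Lower Bounds for Bellman's Equation and for Policies

From now on we describe models by weighted arcs. An arc of weight $w$ from $i$ to $j$ under $u$ means that $A_{ij}(u)=w$. Unless we say otherwise, arcs have weight 1 and states have a single control. A *stop* control has $b=1$ and no arcs. Every other control has $b=0$.

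We begin with an example in the spirit of the counterexamples of [1] and [6].

**Example 2 (No Solution of Bellman's Equation Improves on $d$).** Let $d\ge2$. The states $r_0,\dots,r_{d-1}$ form a cycle, and $r_0$ also has a stop control. A further state $s$ has an arc of weight $1/d$ to each $r_j$. Let $\bar J(s)=\bar J(r_0)=1$, and let $\bar J=\kappa\in(0,1)$ elsewhere. The period is $d$, and the policy that stops is contractive.

Starting from $r_j$, the unit mass either stops or visits $r_0$ infinitely often. Hence $J^*(r_j)=1$ and $(TJ^*)(s)=1$. Starting from $s$, the policy that never stops gives $J^*(s)\le1/d+\kappa$. For small $\kappa$ we therefore have
$$(TJ^*)(s)=J^*(r_0)>(d-\epsilon)J^*(s).$$
On the other hand, every solution of Bellman's equation has all its components equal. Thus no solution $J$ and scalar $c>0$ satisfy $cJ\le J^*\le(d-\epsilon)cJ$.

### A. Clocks, Reservoirs, and Outlets

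In Example 2 an optimal stationary policy exists. To obstruct all policies, we build models where one unit of mass arrives every $d$ steps and must be discharged. The cost is about $1/d$ if the discharge is even, and about 1 if it comes in bursts.

Fix $d\ge2$ and $0<\theta\le1/4$, and put
$$\eta=\theta^{d+1}/d,\qquad R=1/(d\eta)=\theta^{-d-1}.$$
We use three components.

- A *reservoir* is a cycle $s_0,\dots,s_{d-1}$. Its state $s_0$ also has $d$ *guard arcs* of weights $\theta,\theta^2,\dots,\theta^d$, and $d$ *probe arcs* of weight $\eta$ each. The arc from $s_0$ to $s_1$ has the positive weight that makes the row sum equal to 1.
- A *clock* is a cycle $c_0,\dots,c_{d-1}$, with an additional arc from $c_{d-1}$ to the state $s_0$ of a reservoir. The state $c_0$ also has a stop control.
- The *outlet* is a path $o_d\to\dots\to o_1$, with a loop of weight $\theta$ at $o_1$.

We set $\bar J(o_1)=1$. At all other states we set $\bar J=\kappa=\theta/(ndR)$, where $n$ is the total number of states.

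Suppose that we start at $c_0$. If the clock's mass is ever stopped, the cost is at least 1. Otherwise the clock delivers one unit to $s_0$ at each of the times $d,2d,\dots$.

Suppose further that the clock is never stopped, that no state ever holds mass greater than $R$, and that at most $1/d$ newly arrives at $o_1$ at any time. Then by (1),
$$J_\pi(c_0)\le\frac1{d(1-\theta)}+\kappa nR\le\frac{1+3\theta}{d}.\tag{8}$$

### B. Main Result

**Proposition 4 (No Policy Improves on $d$ at All States).** *For each $d\ge2$ and $\epsilon>0$, there is a finite model of period $d$ with $7d+1$ states that satisfies Assumption 1 and has the following properties.*

*(a) For every policy $\pi$, there is a state $i$ with $J_\pi(i)>(d-\epsilon)J^*(i)$.*

*(b) There is a state $s$ with $J^*(s)>(d/2-\epsilon)(TJ^*)(s)$.*

*Proof.* The model has one outlet and two sides $\sigma=1,2$. Side $\sigma$ has a clock $c^\sigma$, a reservoir $s^\sigma$, and *valves* $z_1^\sigma,\dots,z_d^\sigma$. From $s_0^\sigma$, the guard arc of weight $\theta^j$ leads to $z_j^\sigma$. The $j$th probe arc leads to the $j$th valve of the other side.

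The valve $z_j^\sigma$ has two controls. If it is *open*, it leads to $o_j$. If it is *closed*, it leads to $s_2^\sigma$, with the index taken modulo $d$. Finally, a state $s$ has arcs of weight $1/2$ to $c_0^1$ and $c_0^2$.

Apart from the loop at $o_1$, every cycle has length divisible by $d$. Every critical class contains a clock cycle or a reservoir cycle, and a running clock is critical. Hence the period is $d$. Stopping both clocks and opening all valves gives a contractive policy.

Start at $c_0^\sigma$, and let $R_t$ be the mass at $s_0^\sigma$ at time $td$. Mass that then passes through an open valve with index $j$ first reaches $o_1$ at time $td+j+1$. These times are distinct for distinct pairs $(t,j)$.

Consider the policy that runs the clock, closes the valves of side $\sigma$, and opens those of the other side. It gives $R_0=0$ and $R_{t+1}=1+(1-d\eta)R_t$, so $R_t\le R$. Each open valve passes at most $\eta R=1/d$. By (8),
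$$J^*(c_0^\sigma)\le(1+3\theta)/d,\qquad\sigma=1,2.\tag{9}$$

We claim that, in contrast, every policy satisfies
$$\max_\sigma J_\pi(c_0^\sigma)\ge1-2\theta.\tag{10}$$
Assume that $\pi$ violates (10). Fix $\sigma$ and start at $c_0^\sigma$. The clock's mass is never stopped. Let $O_t$ be the set of indices $j$ such that $\pi$ opens $z_j^\sigma$ at time $td+1$. By (1), for all large $t$,
$$\theta^jR_t<1-2\theta\qquad\text{for all }j\in O_t.\tag{11}$$
Summing a geometric series, we obtain
$$\sum_{j\in O_t}\theta^jR_t\le\frac{1-2\theta}{1-\theta}\le1-\theta .$$
Inflow from the other side can only increase $R_{t+1}$. Thus, for large $t$,
$$R_{t+1}\ge1+(1-d\eta)R_t-(1-\theta)=(1-d\eta)R_t+\theta .$$
It follows that $\liminf_tR_t\ge\theta/(d\eta)=\theta^{-d}$. In view of (11), $O_t$ is empty for all large $t$.

This conclusion holds for both sides. Hence $\pi$ closes every valve at all sufficiently late times $td+1$. Starting from either clock, mass then continues to enter the reservoirs and none leaves. Since $\kappa>0$, the cost is infinite. This contradiction proves (10).

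For small $\theta$, part (a) follows from (9) and (10). For part (b), apply (10) to the policy $\{\mu_1,\mu_2,\dots\}$ that is used after leaving $s$. This gives $J^*(s)\ge(1-2\theta)/2$, while (9) gives $(TJ^*)(s)\le(1+3\theta)/d$. ∎

## V. Lower Bounds for Computational Methods

Proposition 4 leaves open the possibility of doing better at one given initial state. We now show that this is intractable, by reduction from the NP-complete problem of deciding whether a graph has a clique of size $k$.

### A. The Gate

Let $G$ be a simple graph on the vertices $1,\dots,v$, with at least one edge, and let $2\le k\le v$. Put
$$\omega=\frac1{2k(k-1)},\qquad m=k(v+1).$$
The *gate* is an acyclic submodel with two entry states $y$ and $z$. It has two outputs, *exit* and *return*, which will be states of a surrounding model.

The gate has $m$ layers. They are indexed in lexicographic order by the pairs $(a,w)$, where $1\le a\le k$ and $1\le w\le v+1$. Layer $(a,w)$ consists of two *lane states*, $(a,w,0)$ and $(a,w,1)$. The controls are as follows.

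- At $y$ we choose either lane state of the first layer.
- At a lane state outside the last layer, we either return or move to a lane state of the next layer. The only forbidden moves are those from $(a,w,1)$ to $(a,w+1,0)$.
- At a lane state of the last layer, we either return or exit.
- The state $z$ divides its mass equally among $\binom k2$ *pair states*, one for each pair $a<a'$.
- At the pair state $(a,a')$ we choose an ordered pair $(w,w')$ of adjacent vertices. This sends weight $1/4$ to each of
$$(a,w,1),\quad(a,w+1,0),\quad(a',w',1),\quad(a',w'+1,0).$$

Assign level 0 to $y$ and $z$, level 1 to the pair states, and levels $2,\dots,m+1$ to the layers. The outputs have a prescribed level $D\ge m+2$. Subdivide arcs by new single-control states, so that every arc raises the level by one. The gate conserves mass, and its size is polynomial in $v$ and $D$.

A *setting* is a choice of one control at each state of the gate. Mass that is at the entries at time $N$ is at level $l$ at time $N+l$. Therefore, even under a nonstationary policy, all mass that enters at one time is routed by a single setting.

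For a given setting, let $\phi$ and $\psi$ be the fractions of the masses at $y$ and at $z$, respectively, that exit. We call the setting *clean* if $\phi=1$ and $\psi=0$.

**Proposition 5 (Properties of the Gate).**

*(a) A clean setting exists if and only if $G$ has a clique of size $k$.*

*(b) A setting that is not clean has either $\phi=\psi=0$ or $\psi\ge\omega$.*

*(c) Some setting has $\phi=\psi=1$.*

*Proof.* Under any setting, the mass from $y$ follows a single path, which we call the probe. The mass from $z$ divides into $4\binom k2=1/\omega$ equal parts, which we call guards. Each guard also follows a single path. Thus $\phi\in\{0,1\}$ and $\psi$ is a multiple of $\omega$, which proves (b). Any setting that never returns proves (c).

For (a), let $w_1,\dots,w_k$ form a clique. Route the probe to the exit through $(a,w,0)$ for $w\le w_a$, and through $(a,w,1)$ for $w>w_a$. Return at all other lane states. At the pair state $(a,a')$, choose $(w_a,w_{a'})$. Every guard then arrives at a lane state off the probe's path, so the setting is clean.

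Conversely, consider a clean setting. The probe visits every layer. It shares no state with a guard, since the two would otherwise exit together. Hence, if $(w,w')$ is chosen at the pair state $(a,a')$, the probe visits
$$(a,w,0),\quad(a,w+1,1),\quad(a',w',0),\quad(a',w'+1,1).$$
For fixed $a$, the last coordinate of the probe is nondecreasing in $w$. It therefore passes from 0 to 1 at a unique index, which we call $w_a$. So the choice at each pair state $(a,a')$ is $(w_a,w_{a'})$, and $w_1,\dots,w_k$ form a clique. ∎

### B. Case of a Fixed Period

**Proposition 6 (Hardness Below the Factor $d$).** *Fix $d\ge2$ and $0<\epsilon<1$. For rational models of period $d$ that satisfy Assumption 1, it is NP-hard to approximate the optimal cost within a factor $d-\epsilon$. It is also NP-hard to find a stationary policy with $J_\mu(i)\le(d-\epsilon)J^*(i)$ at a given state $i$, when one exists.*

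*Proof.* Take a clock, a reservoir, and an outlet as in Section IV-A. Add $d$ copies of the gate, where $D\ge m+2$ is the least integer such that $d$ divides $D+1$. The guard arc of weight $\theta^j$ leads to the entry $z$ of gate $j$. The $j$th probe arc leads to the entry $y$ of the same gate. Gate $j$ exits to $o_j$ and returns to $s_0$.

Every simple cycle through $s_0$ has length $d$ or $D+1$, and the reservoir cycle is present under every policy. The only other cycles are the clock and the loop at $o_1$. Hence the period is $d$. Stopping the clock and using the settings of Prop. 5(c) gives a contractive policy.

Start at $c_0$, and let $R_t$ be the mass at $s_0$ at time $td$. Of this mass, the amount
$$E_{t,j}=R_t(\theta^j\psi_{t,j}+\eta\phi_{t,j})$$
exits from gate $j$, where $\phi_{t,j}$ and $\psi_{t,j}$ belong to the setting that routes it. This amount first reaches $o_1$ at time $td+D+j$. These times are distinct for distinct pairs $(t,j)$.

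Suppose that $G$ has a clique of size $k$. Consider the stationary policy that runs the clock and uses a clean setting in each gate. With $\Theta=\theta+\dots+\theta^d$, we have
$$R_{t+1}=1+(1-\Theta-d\eta)R_t+\Theta R_{t+1-(D+1)/d},$$
where $R_t=0$ for $t\le0$. By induction $R_t\le R$, so $E_{t,j}=\eta R_t\le1/d$. From (8),
$$J^*(c_0)\le(1+3\theta)/d.\tag{12}$$

Now let $\pi$ be any policy that uses no clean setting. We claim that
$$J_\pi(c_0)\ge1-4\theta/\omega.\tag{13}$$
We may assume that $J_\pi(c_0)<1$. Then the clock's mass is never stopped, and the total mass stays bounded because $\kappa>0$. The reservoir and the gates receive one unit every $d$ steps, and they lose mass only through the exits. Therefore
$$\lim_{N\to\infty}\frac1N\sum_{t<N}\sum_{j=1}^dE_{t,j}=1.\tag{14}$$

Fix $t$ such that some $E_{t,j}$ is positive, and let $j$ be the least such index. By Prop. 5(b), $E_{t,j}\ge\omega\theta^jR_t$. On the other hand, $E_{t,l}\le2\theta^lR_t$ for every $l$. Hence
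$$\sum_{l>j}E_{t,l}\le4\theta^{j+1}R_t\le(4\theta/\omega)E_{t,j}.$$
It follows that $\sum_lE_{t,l}\le(1+4\theta/\omega)\max_lE_{t,l}$ for all $t$. Combining this with (1) and (14), we obtain
$$J_\pi(c_0)\ge\limsup_{t\to\infty}\max_lE_{t,l}\ge\frac1{1+4\theta/\omega},$$
which implies (13).

Choose $\theta=\omega/K$, where the integer $K$ satisfies $d(1-4/K)/(1+3/K)>d-\epsilon$. The model then has polynomial size, and the bound in (13) exceeds $d-\epsilon$ times the bound in (12). If $G$ has no clique of size $k$, then (13) applies to every policy. An approximation within the factor $d-\epsilon$ therefore decides the clique problem.

For the last assertion, suppose that $G$ has a clique of size $k$. Equation (14) holds for every policy with $J_\pi(c_0)<1$, so $J^*(c_0)\ge1/d$. By increasing $K$ we may assume that $1+3\theta\le d-\epsilon$. The stationary policy that gave (12) is then within the factor $d-\epsilon$ of optimal at $c_0$. Any stationary policy with this property violates (13), so one of its $d$ settings is clean. A clique can be read from that setting. ∎

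### C. Case of an Unrestricted Period

Since $d\le n$, Prop. 3 always attains the factor $n$. To show that this order of growth is necessary, we use a single gate and a long cycle.

The *exponential time hypothesis* states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. By [17], it implies the same statement for 3-colorability of graphs with $N$ vertices, with a possibly different $\delta$.

**Proposition 7 (Hardness of Sublinear Factors).** *Consider rational models with $n$ states that satisfy Assumption 1.*

*(a) For each $0<\epsilon<1$, it is NP-hard to approximate the optimal cost within a factor $n^{1-\epsilon}$.*

*(b) Under the exponential time hypothesis, no polynomial algorithm approximates the optimal cost within a factor $r(n)=o(n)$.*

*Proof.* Take a state $s$, one gate with $D=m+2$, and a cycle $r_0,\dots,r_{L-1}$ with a stop control at $r_0$. We require that $L\equiv1\pmod{D+1}$. We also require that $L$ exceed the number of states outside the cycle, so that $n<2L$.

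The state $s$ sends weight $1/L$ to $y$ and weight $1-1/L$ to $z$. The gate returns to $s$ and exits to $r_0$. Let $\bar J=1/L$ at $r_1,\dots,r_{L-1}$, and let $\bar J=1$ elsewhere. Stopping at $r_0$ and using the setting of Prop. 5(c) gives a contractive policy. Starting from $s$, the process runs in rounds of length $D+1$.

Suppose that $G$ has a clique of size $k$. Use a clean setting and never stop. Round $t=0,1,\dots$ delivers the mass $(1-1/L)^t/L$ to the cycle. Since $D+1$ and $L$ are relatively prime, the masses from two rounds share a position only if their indices are congruent modulo $L$. The mass at $r_0$ is thus at most
$$\frac{1/L}{1-(1-1/L)^L}\le\frac2L .$$
The mass outside the cycle tends to zero, so $J^*(s)\le3/L$.

Suppose that $G$ has no such clique, and consider any policy. If no mass ever exits, the cost is 1. Otherwise, consider the first round in which some mass exits. All the mass is at $s$ when this round begins. By Prop. 5(b), at least $(1-1/L)\omega\ge\omega/2$ reaches $r_0$ at one time. Every $L$ steps thereafter, this mass is either at $r_0$ again or has been stopped at unit cost. Hence
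$$J^*(s)\ge\omega/2>1/(4k^2).$$

The bounds in the two cases differ by a factor greater than $n/(24k^2)$. For (a), choose $L$ of polynomial size with $L^\epsilon\ge24k^2$.

For (b), suppose that such an algorithm exists. For each $k$ there is an $n_k$ with $r(n)\le n/(24k^2)$ for all $n\ge n_k$. Taking the least admissible $L\ge n_k$, we can decide the existence of a clique of size $k$ in time $C_kv^c$. Here the exponent $c$ does not depend on $k$.

A standard argument (cf. [18]) now gives a contradiction. Given a graph with $N$ vertices, split its vertices into $k$ nearly equal groups. Form a new graph whose vertices are the proper 3-colorings of the individual groups. Join two colorings if they belong to different groups and are compatible. The new graph has at most $k\,3^{\lceil N/k\rceil}$ vertices. Its cliques of size $k$ are the proper 3-colorings of the given graph.

For each fixed $k$, 3-colorability can therefore be decided in time $O(3^{c'N/k})$, with $c'$ independent of $k$. For large $k$, this contradicts the hypothesis. ∎

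In the last construction, every row of $A$ other than that of the stop control is a probability vector. Assign the additive cost $\bar J(j)-\bar J(i)$ to each transition from $i$ to $j$, and cost 0 to stopping. Add an initial state that moves to $s$ at cost 1. The result is an additive cost SSP problem with a proper policy and finite optimal costs. Its optimal cost from the new state is $J^*(s)$. Thus Prop. 7 also holds for SSP problems under the weak conditions of [6], over nonrandomized Markov policies.

## VI. Concluding Remarks

Without the infinite cost condition, the theory of [1] describes $\hat J$, which may be arbitrarily far from $J^*$. We have shown that Bellman's equation, stationary policies, and linear programming still recover $J^*$ within a factor equal to the period. For each of the three, no smaller factor is possible in general. For polynomial algorithms this conclusion assumes that P ≠ NP.

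Two constants remain undetermined. For $d\ge2$, the best constant $C$ in the inequality $J^*\le C\,TJ^*$ lies between $d/2$ and $d$. Also, Prop. 7 does not exclude a polynomial algorithm with factor $cn$ for a fixed $c<1$.

Proposition 2 also covers randomization over finite action sets, since the resulting control sets are compact. Example 2 remains valid in that setting. Propositions 4, 6, and 7 use the absence of randomization in an essential way, and we make no corresponding claim for randomized or history-dependent policies.
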